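# When Does Noise Stop the $(\mu+1)$-ES? A Minimum Viable Population in the Homogeneous Progress Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous progress model, a mutation changes the true fitness by $Z\sim\mathcal N(-\delta,1)$, and selection sees the true fitness plus noise. We ask whether noise can reduce the growth rate $\mathcal R_\mu$ of the $(\mu+1)$-ES to exactly zero. Gaussian noise never does. Heavy-tailed noise always does: for every $\mu$, the true fitness after $t$ evaluations is almost surely $-(\delta+o(1))\log t$.

Our main result concerns noise with an exponential tail of rate $\beta$, such as Laplace noise. Here there are three phases. As $\mu$ grows, the true fitness first decreases logarithmically in $t$, then increases logarithmically, and finally increases linearly. For $\delta\ge1$ and $\beta\le\delta$, we locate both transitions in $\log\mu$ explicitly, up to an error $O((\delta^3/\beta)^{2/3})$. In particular, as $\delta\to\infty$, the smallest population with $\mathcal R_\mu>0$ has size $\exp((1+o(1))\delta^3/(6\beta))$.

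## 1 Introduction

Evolution Strategies (ES) are often used when fitness evaluations are both expensive and noisy. Each candidate may then be evaluated only once, and an elitist algorithm keeps it for as long as its recorded score is among the best. A lucky score is never corrected.

Lengler and Ravi [9] study a model of this situation that was proposed by Esteban Real. Each individual has a true fitness, its *genotype*, and a recorded fitness, its *phenotype*. Mutation adds $Z\sim\mathcal N(-\delta,1)$ to the genotype, and the phenotype is the genotype plus independent noise $\mathcal M$. Without noise, they determine the linear growth rate $\mathcal R_\mu$ of the genotypes up to a doubly logarithmic factor. With Gaussian noise, they observe a slowdown in experiments, and ask how large it is and which population size is best.

There is a question that comes before these: *is the growth rate positive at all?* The model has no local optima, and every mutation is an improvement with the same positive probability. One might therefore expect noise to affect only the value of the rate. We show instead that it can stop linear growth and even reverse the direction of evolution, and we determine how large a population is needed to prevent this.

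### 1.1 Results and Proof Strategies

The answer depends on the upper tail of the noise (see Definition 1). For Gaussian noise, $\mathcal R_\mu>0$ for all $\mu$ (Proposition 4). For heavy-tailed noise, the best genotype satisfies $g^*(t)/\log t\to-\delta$, regardless of $\mu$ and of the size of the noise (Theorem 19). This covers Student's distribution with any number of degrees of freedom.

Now let the noise have an exponential tail of rate $\beta$, where $\delta\ge1$ and $0<\beta\le\delta$. The function $v(\theta)=e^{-\delta\theta+\theta^2/2}/\theta$ is minimised over $\theta>0$ at $\theta_*=(\delta+\sqrt{\delta^2+4})/2$. Define

$$S_0=\frac12\sum_{j\ge1}(\delta-j\beta)_+^2,\qquad S_1=\sum_{1\le j<\theta_*/\beta}\log\frac{v(j\beta)}{v(\theta_*)},\qquad \mathcal E=\Big(\frac{\delta^3}{\beta}\Big)^{2/3}.$$

Theorems 13 and 18 give the following for an absolute constant $C_1$. The limits are deterministic and hold almost surely.

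| Population size | Behaviour |
|---|---|
| $\log\mu\le S_0-C_1\mathcal E$ | $\mathcal R_\mu=0$, and $g^*(t)/\log t$ has a negative limit |
| $S_0+C_1\mathcal E\le\log\mu\le S_1-C_1\mathcal E$ | $\mathcal R_\mu=0$, and $g^*(t)/\log t$ has a positive limit |
| $\log\mu\ge S_1+C_1\mathcal E$ | $\mathcal R_\mu>0$ |

If $\beta\le\delta/2$, then $\mathcal E=O(S_0^{2/3})$, so the error is of lower order. As $\delta\to\infty$ with $\beta$ fixed, both thresholds are asymptotic to $\delta^3/(6\beta)$. As $\beta\to0$ with $\delta$ fixed, we have $\beta S_0\to\delta^3/6$ and $\beta S_1\to\theta_*^3/6+\theta_*/2$, so the middle phase is exponentially wide.

*Intuition.* Suppose that the worst phenotype, which is the threshold for acceptance, lies far above all genotypes. Since the exponential tail is memoryless, the next individual to be removed is then uniformly random. The parent of the next accepted offspring is chosen with weight $e^{\beta g}$. Hence the accepted steps form a Moran model.

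Per $\mu$ acceptances, the genotypes move by some amount $\gamma$ and the threshold moves by $1/\beta$. If $\gamma<1/\beta$, the threshold escapes and only $O(\log t)$ offspring are accepted by time $t$. The two transitions correspond to $\gamma=0$ and $\gamma=1/\beta$.

*Upper Bound.* We use the potentials $\Psi_\theta=\sum_ie^{\theta g_i}$ that appear in [9], but many of them at once. Births increase $\Psi_\theta$ at a rate proportional to $\Psi_{\theta+\beta}$. If we multiply the relative rates for $\theta=0,\beta,2\beta,\dots$, the product telescopes to $\Psi_0=\mu$. The difficulty is that the logarithm of a potential has a different drift when few individuals dominate it. We compare these corrections across values of $\theta$ by majorisation.

*Lower Bound.* A large value of $\gamma$ is not enough here. The waiting time is exponential in the gap between threshold and genotypes, so we need an exponential moment of this gap. We define the position of the population by a maximisation problem, whose first-order condition forces a positive drift. The relevant jumps are tiny, which yields the exponential moment.

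### 1.2 Related Work

Overvaluation of the parent in the $(1+1)$-ES was analysed by Arnold and Beyer [2], who also studied Cauchy noise for recombining strategies [3]. Jebalia, Auger and Hansen [8] proved that multiplicative noise can make the scale-invariant $(1+1)$-ES diverge. In discrete spaces, both populations [6] and the omission of re-evaluations [1] can improve robustness. The role of tails when a proxy is optimised in a single round is studied in [5].

Closest to our setting are Mallein, Paparella, Schertzer and Talyigás [10] and Desmarais, Schertzer and Talyigás [4]. They consider noisy selection with non-overlapping generations and find a transition between selection of the fittest and selection of the luckiest. Sums over multiples of the noise rate already occur in the travelling waves of [4]. Their results concern the deterministic large-population limit. Since no phenotype outlives its generation there, the escaping threshold that drives our results does not arise.

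The speed of Moran-type models has been predicted by non-rigorous travelling-wave methods [15, 13, 12], including the point at which it vanishes [7]. The limit $\delta^3/6$ of $\beta S_0$ agrees with the diffusion approximation in that literature. Rigorous results for mutations of fixed size include [16, 14]. We use none of these results in our proofs.

## 2 Notation and Preliminaries

We write $(x)_+=\max\{x,0\}$. A standard normal variable is denoted by $N$, its density by $\phi$, and its tail by $\Phi^+$. The letter $C$ denotes constants that may depend on $\mu$, $\delta$ and the noise, and may change between lines. Asymptotic notation that does not refer to the passage of time hides only absolute constants.

The population consists of $\mu$ individuals. Initially they have genotype $0$ and independent phenotypes distributed as $\mathcal M$. In each time step, a uniformly chosen parent of genotype $g$ produces an offspring with genotype $g+Z$ and phenotype $g+Z+\mathcal M$. Here $Z\sim\mathcal N(-\delta,1)$, with $\delta>0$, and $\mathcal M$ are fresh independent samples. Of the $\mu+1$ individuals, the one with the lowest phenotype is removed. As in [9],
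$$\mathcal R_\mu=\liminf_{t\to\infty}\mathbb E[g^*(t)]/t.$$

In all our results, $g^*(t)$ may be the genotype of any member of the population at time $t$. So it does not matter whether "fittest" refers to genotype or phenotype. As $|g^*(t)|/t$ is at most an average of $t$ copies of $|Z|$, it is bounded in $L^2$. Hence $\mathcal R_\mu=0$ whenever $g^*(t)=o(t)$ almost surely.

We assume that $\mathcal M$ has a density and that $H(x)=\Pr[\mathcal M>x]$ is positive for all $x$. Let $r=-H'/H$ be the hazard rate, and let $q(x)=\Pr[Z+\mathcal M>x]=\mathbb E[H(x-Z)]$.

**Definition 1.** The noise has an *exponential tail of rate* $\beta\in(0,\infty)$ if $\mathbb E|\mathcal M|<\infty$ and $r$ is non-decreasing with limit $\beta$. It has a *heavy tail* if $r(x)\to0$, and $r(y)/r(x)\to1$ whenever $x\to\infty$ and $y/x\to1$.

The first class contains the Laplace, logistic and Gumbel distributions. The second contains the Student, Pareto and log-normal distributions. Adding a constant to $\mathcal M$ changes no comparison, so for exponential tails we assume that $r(0)\ge\beta/2$.

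### 2.1 The Acceptance Chain

Let $t_n$ be the time at which the $n$th offspring is accepted. Let $I_n$ be its parent, $Z_n$ its mutation, and $J_n$ the individual whose place it takes. The phenotype $\tau_n$ of the removed individual is the *threshold*. We set $t_0=0$ and $\tau_0=-\infty$.

Let $\mathcal F_n$ be generated by these variables up to index $n$. It reveals the current genotypes $g_1,\dots,g_\mu$, but not the current phenotypes. Let $\hat g_n$ be the largest current genotype, and call $X_n=\tau_n-\hat g_n$ the *gap*.

**Lemma 2.** *Given $\mathcal F_n$, the phenotypes are independent, the $i$th is distributed as $g_i+\mathcal M$ conditioned to exceed $\tau_n$, and $\tau_{n+1}$ is their minimum. Given also $\tau_{n+1}$, and writing $x_i=\tau_{n+1}-g_i$, the following are independent:*

- *$J_{n+1}$, which equals $j$ with probability proportional to $r(x_j)$;*
- *$t_{n+1}-t_n$, which is geometric with mean $\mu/\sum_iq(x_i)$;*
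- *$(I_{n+1},Z_{n+1})$, whose density at $(i,z)$ is $\phi(z+\delta)H(x_i-z)/\sum_jq(x_j)$.*

*Proof.* We use induction on $n$. Revealing the minimum and its index leaves the other phenotypes independent and conditioned to exceed $\tau_{n+1}$. The subsequent trials depend on the phenotypes only through $\tau_{n+1}$. The first successful one is a trial conditioned on its phenotype exceeding $\tau_{n+1}$. ∎

For both classes in Definition 1, we have $|\log H(x-z)-\log H(x)|\le C(1+|z|)$. Thus $H/C\le q\le CH$. Moreover, given $\mathcal F_n$, $\tau_{n+1}$, $I_{n+1}$ and $J_{n+1}$, the density of $Z_{n+1}$ lies between
$$\phi(z+\delta)e^{-C(1+|z|)}\quad\text{and}\quad\phi(z+\delta)e^{C(1+|z|)}.\tag{1}$$

Our first tool reduces linear growth to a bound on waiting times.

**Lemma 3.** *If $\mathbb E|\mathcal M|<\infty$ and $\mathbb E[t_n]\le Cn$ for all $n$, then $\mathcal R_\mu>0$.*

*Proof.* By Markov's inequality, the expected number of acceptances by time $t$ is at least $t/(4C)-1$. Let $\epsilon=1/(8C)$. Call an acceptance *clear* if the offspring beats the worst phenotype by at least $\epsilon$. Given the past, the offspring's phenotype has density at most $1$. So the expected number of clear acceptances is at least $\epsilon t-1$.

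The population holds the $\mu$ best phenotypes seen so far, so every $\mu$ clear acceptances raise the worst phenotype by at least $\epsilon$. Its expectation therefore grows linearly. Each genotype is at least the worst phenotype minus the largest of the first $t+\mu$ noise values, and this maximum has expectation $o(t)$. ∎

**Proposition 4.** *If $\mathcal M\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, then $\mathcal R_\mu>0$ for every $\mu$.*

*Proof.* Here $q(x)=\Phi^+((x+\delta)/\sqrt{1+\sigma^2})$, so $\mathbb E[1/q(\mathcal M)]<\infty$. Let $y_n$ be $\tau_n$ minus the genotype of the youngest individual, and let $V_n=1/H(y_n)$, with $V_0=1$. By Lemma 2, given $\mathcal F_n$ and $\tau_{n+1}$, both $V_{n+1}$ and $t_{n+1}-t_n$ have mean $\mu/\sum_iq(x_i)$. For the youngest individual, $x_i$ is at most its noise value. Hence
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le\mu V_n\int_{y_n}^\infty\frac{\Pr[\mathcal M\in dy]}{q(y)}\le\frac{V_n}2+C.$$
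The last step holds because the integral is small for large $y_n$, and $V_n$ is bounded otherwise. So the expected waiting times are bounded, and Lemma 3 applies. ∎

Our second tool shows when the threshold escapes.

**Lemma 5.** *Let the noise have an exponential or a heavy tail. Let $X'_n$ and $\xi_n$ be adapted, with $|X'_n-X_n|\le C$ for $n\ge1$. Suppose that there are $x_1$ and $\epsilon>0$ such that, whenever $X_n\ge x_1$,*
$$X'_{n+1}-X'_n\ge\xi_{n+1},\qquad\mathbb E[\xi_{n+1}\mid\mathcal F_n]\ge\epsilon,\qquad\mathbb E[\xi_{n+1}^2\mid\mathcal F_n]\le C.$$
*Then $X_n\to\infty$ almost surely.*

*Proof.* Fix $x$. From any population, the following has probability bounded below: in each of the next $\mu$ time steps, the parent has maximal genotype, $Z\in[-1,0]$ and $\mathcal M\ge x+\mu$. Afterwards, every phenotype exceeds every genotype by at least $x$. So $\tau_{n+1}-\hat g_n\ge x$ infinitely often. By (1), on each such occasion $Z_{n+1}\le0$ with probability bounded below. Thus $\limsup X_n=\infty$.

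By the Hájek–Rényi inequality, a martingale started at $0$ with bounded conditional variances ever falls below the line $j\mapsto-y-\epsilon j$ with probability at most $C\sum_{j\ge1}(y+\epsilon j)^{-2}\le C/y$. So for $x\ge x_1$, the probability that the gap returns from above $x+y$ to below $x$ tends to $0$ as $y\to\infty$. ∎

### 2.2 The Moran Model

From here to the end of Section 4, the noise has an exponential tail of rate $\beta\le\delta$, and $\delta\ge1$. Let
$$d=\delta-\beta,\qquad Y\sim\mathcal N(-d,1),\qquad m(\theta)=\mathbb E[e^{\theta Y}]=e^{-d\theta+\theta^2/2}.$$

One step of the *Moran model* makes four independent choices. It picks a parent $I$ with probability proportional to $e^{\beta g_I}$, a uniform index $J$, a mutation $Y$, and an exponential variable of rate $\mu\beta$. It replaces $g_J$ by $g_I+Y$ and adds the exponential variable to the threshold. We call $(g_i-\hat g_n)_i$ the *shape*.

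**Lemma 6.** *The shape has a unique stationary distribution. There are a number $\gamma$, the speed, and a bounded function $U$ of the shape such that $\hat g_n+U$ has drift exactly $\gamma/\mu$ in every state.*

*Proof.* Suppose that for $\mu$ consecutive steps a fixed best individual is the parent and $Y\in[-1,0]$, and that all individuals are replaced in turn, the best one last. This has probability bounded below, and the resulting shape has a law that does not depend on the initial state. This is Doeblin's condition, so the law of the shape converges in total variation at a geometric rate, uniformly in the initial state [11, Theorem 16.0.2].

The increment of $\hat g_n$ is at most $\hat g_n-g_I+|Y|$ in absolute value, so its conditional mean $\varphi$ is a bounded function of the shape. Let $\gamma/\mu$ be the stationary mean of $\varphi$. With $P$ the transition kernel, take $U=\sum_{n\ge0}(P^n\varphi-\gamma/\mu)$. ∎

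**Lemma 7.** *As $X_n\to\infty$, the total variation distance between one step of the acceptance chain and one step of the Moran model tends to $0$, uniformly in the genotypes. If $X_n\ge0$, then the increments of $\tau_n$ and $\hat g_n$, and the distance of the new genotype from $\hat g_n$, have uniformly bounded conditional moments of each order.*

*Proof.* The amounts by which the phenotypes exceed $\tau_n$ have hazard rates in $[r(X_n),\beta]$. So they converge in total variation to independent exponentials of rate $\beta$. This handles $\tau_{n+1}$ and $J_{n+1}$.

Let $x=\tau_{n+1}-\hat g_n$ and $y=g_i-\hat g_n+z$. The density of $(I_{n+1},Z_{n+1})$ is proportional to $\phi(z+\delta)H(x-y)/H(x)$. The ratio $H(x-y)/H(x)$ is at most $e^{\beta|z|}$, and it tends to $e^{\beta y}$ uniformly for $y$ bounded above. The best individual keeps the normalising constant bounded below. Since $\phi(z+\delta)e^{\beta z}$ is proportional to $\phi(z+d)$, dominated convergence proves the first claim.

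If $X_n\ge0$, then all hazard rates are at least $\beta/2$, and $i$ is the parent with probability at most $Ce^{-\beta(\hat g_n-g_i)/2}$. Together with (1), this proves the second claim. ∎

### 2.3 The Thresholds

For a target speed $c\ge0$, let $u(\theta)=m(\theta)/(1+c\theta)$. Let $\vartheta$ be its minimiser on $[0,\infty)$, and let $k=\lceil\vartheta/\beta\rceil$. Differentiating gives $\vartheta-d=c/(1+c\vartheta)$. Hence
$$0\le\vartheta-d\le1,\qquad\vartheta(\vartheta-d)\le1,\qquad\vartheta\le2\delta.\tag{2}$$
Define
$$S(c)=\sum_{j=0}^{k-1}\log\frac{u(j\beta)}{u(\vartheta)}.$$
Then $S(0)=S_0$. For $c=1/\beta$, the function $u(\theta)$ is proportional to $v(\theta+\beta)$, so $S(1/\beta)=S_1$. We will often use that $1\le\delta\le\mathcal E$ and $\delta/\beta\le\mathcal E^{3/2}$.

**Lemma 8.** *The function $S$ is non-decreasing, and*
$$S(\beta/\delta^2)\le S_0+4,\qquad S_1\le S_0+2\delta/\beta,\qquad S(32/\beta)\le S_1+\log(1+64\delta/\beta).$$
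*All these quantities are $O(\mathcal E^{3/2})$.*

*Proof.* Writing each summand as an integral of $-(\log u)'$ gives
$$S(c)=\int_0^{2\delta}\lceil\theta/\beta\rceil\Big(d-\theta+\frac c{1+c\theta}\Big)_+d\theta.$$
So for $c\le c'$,
$$0\le S(c')-S(c)\le\int_0^{2\delta}\frac{(1+\theta/\beta)(c'-c)}{(1+c\theta)(1+c'\theta)}\,d\theta,$$
which yields the three inequalities. Finally, $S_0\le\delta^3/(6\beta)$. ∎

## 3 Upper Bound

We first show that a slow Moran model determines the long-term behaviour of the ES.

**Proposition 9.** *If $\beta\gamma<1$, then $g^*(t)/\log t\to\gamma/(1-\beta\gamma)$ almost surely.*

*Proof.* Let $X'_n=\tau_n-\hat g_n-U$. By Lemmas 6 and 7, its drift tends to $(1/\beta-\gamma)/\mu>0$ as the gap grows, and its increments have bounded second moments. Lemma 5 gives $X_n\to\infty$. The strong law for martingales then yields $\tau_n/n\to1/(\beta\mu)$ and $\hat g_n/n\to\gamma/\mu$.

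Since $\log q(x)\sim-\beta x$, the geometric variable $t_{n+1}-t_n$ has conditional mean $\exp((1-\beta\gamma)n/\mu+o(n))$. By Borel–Cantelli, it is eventually within a factor $n^2$ of this mean. Thus $\log t_n\sim(1-\beta\gamma)n/\mu$.

While the gap is non-negative, each individual is removed with probability at least $1/(2\mu)$ per acceptance. By Borel–Cantelli and Lemma 7, the $n$th accepted individual is born within $o(n)$ of $\hat g_n$ and, for large $n$, survives at most $\sqrt n$ acceptances. So after $n$ acceptances, all genotypes are $\gamma n/\mu+o(n)$. ∎

It remains to bound $\gamma$. Fix $c\ge0$ with $\vartheta>0$. For a state of the Moran model and $\theta\ge0$, let $\Psi_\theta=\sum_ie^{\theta g_i}$ and $w_i(\theta)=e^{\theta g_i}/\Psi_\theta$. The total weight of the $j$ best individuals increases with $\theta$, for every $j$. By Karamata's inequality,
$$\sum_i\varphi(w_i(\theta))\ \text{ is non-decreasing in }\theta\text{ for every convex }\varphi.\tag{3}$$

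Let $w'_i(\theta)$ be the weights in the population of size $\mu+1$ that includes the offspring. Define a birth term and a death term by
$$B_\theta=(\mu+1)\sum_{i=1}^\mu w_i(\beta)\,\mathbb E\log\big(1+w_i(\theta)e^{\theta Y}\big),\qquad D_\theta=-\sum_{i=1}^{\mu+1}\log(1-w'_i(\theta)).$$
The birth changes $\log\Psi_\theta$ by $\log(1+w_I(\theta)e^{\theta Y})$, which is also the offspring's summand in $D_\theta$. The removal changes it by $\log(1-w'_J(\theta))$. So the drift of $\log\Psi_\theta$ is $(B_\theta-\mathbb E[D_\theta\mid g])/\mu$.

Let $b_\theta$ be the stationary mean of $B_\theta$. Since $\log\Psi_\theta-\theta\hat g_n$ is a bounded function of the shape, in stationarity
$$b_\theta=\theta\gamma+\mathbb E[D_\theta].\tag{4}$$

To compare the birth terms, define for $0<w\le1$
$$\chi_\theta(w)=\frac{\mathbb E\log(1+we^{\theta Y})}{w\,m(\theta)}=\int_0^1\mathbb E\Big[\frac1{1+sw\,e^{\theta(\theta-d)+\theta N}}\Big]ds.$$
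The second form follows from $\log(1+x)=\int_0^1\frac{x\,ds}{1+sx}$ by tilting the law of $Y$. Let $\omega(y)=1-\chi_\vartheta(e^{-y})$, which is decreasing in $y$.

**Lemma 10.** *For $0\le\theta\le\vartheta$, we have $1\ge\chi_\theta\ge\chi_\vartheta\ge1/8$. Moreover, $\int_0^\infty\omega(y)\,dy\le2+\vartheta$.*

*Proof.* By (2), the event $N\le0$ gives $\chi_\vartheta\ge\frac1{2(1+e)}\ge\frac18$. Also, $\omega(y)\le\mathbb E\min\{1,e^{1+\vartheta|N|-y}\}$, which integrates to $2+\vartheta\,\mathbb E|N|$.

For the comparison, let $W$ be an independent standard logistic variable, and let $\alpha(\theta)=\log(sw)+\theta(\theta-d)$. The integrand in $\chi_\theta(w)$ equals $p(\theta)=\Pr[W+\theta N>\alpha(\theta)]$.

Suppose that $V$ has a symmetric unimodal density and $b\ge0$. Then $\Pr[|V+y|>b]$ increases with $|y|$. So for symmetric $V'$ independent of $V$, the probability $\Pr[V+\rho V'>b]$ increases with $\rho\ge0$. For $b\le0$, it decreases.

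Since $\vartheta\ge d$, we have $\alpha(\theta)\le\alpha(\vartheta)$. There are three cases.

- If $\alpha(\vartheta)\le0$, then $p(\theta)\ge\Pr[W+\theta N>\alpha(\vartheta)]\ge p(\vartheta)$.
- If $\alpha(\theta)\le0<\alpha(\vartheta)$, then $p(\theta)\ge1/2\ge p(\vartheta)$.
- If $\alpha(\theta)>0$, then $\theta>0$ and $p(\theta)=\Pr[N+W/\theta>\alpha(\theta)/\theta]$. This is at least $p(\vartheta)$, because $1/\theta\ge1/\vartheta$ and $\alpha(\theta)/\theta$ increases with $\theta$. ∎

The next inequality holds in every state and is the core of the upper bound.

**Lemma 11.**
$$\prod_{j=0}^{k-1}\frac{B_\vartheta}{B_{j\beta}}\le\mu\,e^{8(2+\vartheta)}\prod_{j=0}^{k-1}\frac{m(\vartheta)}{m(j\beta)}.$$

*Proof.* Translate the genotypes so that their maximum is $0$. Then $\psi(\theta)=\log\Psi_\theta$ is non-negative and non-increasing, and $\psi(0)=\log\mu$. Fix $\theta\le\vartheta$, let $a=\Psi_{\theta+\beta}/\Psi_\theta$, and set
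$$\bar\chi=\sum_iw_i(\theta)\,\chi_\vartheta(w_i(\theta)),\qquad\tilde\chi=\sum_iw_i(\theta+\beta)\,\chi_\vartheta(w_i(\theta)).$$
By definition,
$$B_\theta=\frac{(\mu+1)m(\theta)}{\Psi_\beta}\sum_ie^{\beta g_i}w_i(\theta)\,\chi_\theta(w_i(\theta)).$$
Since $e^{\beta g_i}w_i(\theta)=a\,w_i(\theta+\beta)$, Lemma 10 shows that this sum is at least $a\tilde\chi$. The corresponding sum for $B_\vartheta$ is at most $\bar\chi$. Here we use $e^{\beta g_i}\le1$, the concavity of $w\chi_\vartheta(w)$, and (3).

As $w_i(\theta)\ge a\,w_i(\theta+\beta)$, the two weight vectors have total variation distance at most $1-a$. As $w_i(\theta)\le e^{-\psi(\theta)}$, the values being averaged lie in $[1-\omega(\psi(\theta)),1]$. Therefore $\bar\chi/\tilde\chi\le1+8(1-a)\,\omega(\psi(\theta))$. With $1-a\le\log(1/a)$, we obtain
$$\frac{B_\vartheta}{B_\theta}\le\frac{m(\vartheta)}{m(\theta)}\exp\Big(\big(\psi(\theta)-\psi(\theta+\beta)\big)\big(1+8\,\omega(\psi(\theta))\big)\Big).$$
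Multiply over $\theta=j\beta$. Since $\omega$ is decreasing, the exponents sum to at most $\log\mu+8\int_0^\infty\omega$. ∎

**Proposition 12.** *If $\gamma\ge0$, then $\log\mu\ge S_0-O(\delta)$. If $\gamma\ge1/\beta$, then $\log\mu\ge S_1-O(\delta+\log(\delta/\beta))$.*

*Proof.* Lemma 11 bounds $B_\vartheta$ by a constant times the geometric mean of the $B_{j\beta}$. By Hölder's inequality, the lemma remains true with each $B_\theta$ replaced by $b_\theta$.

Suppose that $\gamma\ge0$, and take $c=0$. We may assume that $\vartheta=d>0$, since otherwise $S_0=0$. By (3), we have $D_{j\beta}\le D_\vartheta$ for $j<k$, so (4) gives $b_{j\beta}\le b_\vartheta$. Hence $\mu e^{8(2+\vartheta)}\ge e^{S_0}$.

Now suppose that $\gamma\ge1/\beta$, and take $c=1/\beta$. We claim that $D_\theta\le(\theta/\vartheta)D_\vartheta+3$ for $\theta\le\vartheta$. Label the best of the $\mu+1$ individuals by $1$. Its summand is $\log(1+1/\rho_\theta)$, where
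$$\rho_\theta=\sum_{i\ne1}e^{\theta(g_i-g_1)}\ge\rho_\vartheta^{\theta/\vartheta}.$$
So this summand is at most $\log2+(\theta/\vartheta)\log(1+1/\rho_\vartheta)$. The other weights are at most $1/2$, and their summands total at most $2$. This proves the claim.

By (4), we get $b_{j\beta}\le(j\beta/\vartheta)b_\vartheta+3$. Since $D_\vartheta\ge1$, we also have $b_\vartheta\ge1+\vartheta/\beta$. Thus, for $j<k$,
$$\frac{b_{j\beta}}{b_\vartheta}\le\frac{j\beta}\vartheta+\frac{3\beta}{\vartheta+\beta}\le\frac{(j+4)\beta}{\vartheta+\beta}=\frac{j+4}{j+1}\cdot\frac{1+cj\beta}{1+c\vartheta}.$$
It follows that $\mu e^{8(2+\vartheta)}\binom{k+3}3\ge e^{S_1}$. By (2), we have $\vartheta\le2\delta$ and $k\le3\delta/\beta$. ∎

Both error terms are $O(\mathcal E)$. Propositions 9 and 12 therefore give the first half of the main result.

**Theorem 13.** *There is an absolute constant $C_1$ with the following property. Let $\delta\ge1$, and let the noise have an exponential tail of rate $\beta\le\delta$. If $\log\mu\le S_1-C_1\mathcal E$, then $\beta\gamma<1$, $\mathcal R_\mu=0$, and almost surely*
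$$\frac{g^*(t)}{\log t}\to\frac{\gamma}{1-\beta\gamma}.$$
*If $\log\mu\le S_0-C_1\mathcal E$, then this limit is negative.*

## 4 Lower Bound

In this section, we fix a target speed $c\in\{\beta/\delta^2,\,32/\beta\}$ and assume that
$$\mathcal L:=\log\mu\ge S(c)+C_0\mathcal E,\tag{5}$$
where $C_0$ is a sufficiently large absolute constant. We set
$$\ell=\beta^{-1/3},\qquad\Delta=\delta\ell^2,\qquad K=\lceil4\mathcal L^2\rceil,\qquad T=\lceil\mathcal L^6\rceil.$$

Births in the Moran model are described by the operator $\mathcal A\varphi(x)=e^{\beta x}\,\mathbb E[\varphi(x+Y)]$. We begin with two test functions. The first is a smoothed indicator of the front of the population:
$$F(x)=\exp\Big(-\frac{(7\Delta-x)_+^2}{2\ell^2}\Big).$$
The second, $G$, accounts for the descendants that an individual leaves behind the front. Below, $G'$ denotes the left derivative.

**Lemma 14.** *There are $\lambda>0$, $\epsilon\in[1/\mathcal L,1/2)$, $\Gamma\le e^{S(c)+O(\mathcal E)}$, and a continuous non-decreasing function $G:\mathbb R\to[1,\Gamma]$, smooth away from $0$, such that*
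$$(1-2\epsilon)\,\mathcal AF\ge\lambda(F+cF'),\qquad\mathcal AG\le\lambda(G+cG')+\Gamma\,\mathcal AF.$$

*Proof.* Let $u_*=u(\vartheta)$, $\lambda=u_*e^{\beta\Delta}$ and $1-2\epsilon=e^{-\beta\Delta}$. We have $\mathcal E^{-1/2}\le\beta\Delta\le\mathcal E$, so $\epsilon\ge1/\mathcal L$.

*The inequality for $F$.* Let $F_0(x)=\exp(\vartheta x-x^2/(2\ell^2))$ and $s=\vartheta-d=c/(1+c\vartheta)\le1$. A Gaussian integral gives
$$\mathcal AF_0(x)=\frac{m(\vartheta)}{\sqrt{1+\ell^{-2}}}\exp\Big((\vartheta+\beta)x-\frac{(x+s)^2}{2(1+\ell^2)}\Big).$$
On the other hand,
$$F_0+cF_0'=(1+c\vartheta)\Big(1-\frac{sx}{\ell^2}\Big)F_0\le(1+c\vartheta)\exp\Big(\vartheta x-\frac{(x+s)^2-s^2}{2\ell^2}\Big).$$
Minimising the ratio of the two right-hand sides over $x$ shows that $\mathcal AF_0\ge u_*e^{-\eta}(F_0+cF_0')$, where
$$\eta=\ell^{-2}+\beta+\tfrac12\beta^2\ell^2(1+\ell^2)\le3\beta\Delta.$$
The last step uses that $\beta^{-1/3}$, $1$ and $\beta^{1/3}$ are all at most $\Delta$.

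The function $F$ dominates a multiple of $F_0(x-x_*)$, where $x_*=7\Delta-\vartheta\ell^2\ge5\Delta$, and equals it for $x\le7\Delta$. The shift contributes a factor $e^{\beta x_*}$. So $\mathcal AF\ge u_*e^{2\beta\Delta}(F+cF')$ for $x\le7\Delta$. For $x\ge7\Delta$, the left side increases and the right side is constant.

*The inequality for $G$.* Let $\theta_j=\min\{j\beta,\vartheta\}$. Set
$$\kappa_j=\prod_{0\le i<j}\frac{u(i\beta)}{u_*}\quad(0\le j<k),\qquad\kappa_k=\frac{e^{S(c)}}{e^{\beta\Delta}-1}.$$
Their sum $\kappa$ is at most $e^{S(c)+O(\mathcal E)}$. Define
$$G_0(x)=\sum_{j=0}^k\frac{\kappa_je^{\theta_jx}}{1+c\theta_j},\qquad G(x)=G_0(\min\{x,0\})\in[1,\kappa].$$
We have $\kappa_ju(\theta_j)=u_*\kappa_{j+1}$ for $j<k-1$, and $\kappa_{k-1}u(\theta_{k-1})+\kappa_ku_*=\lambda\kappa_k$. So for $x\le0$,
$$\mathcal AG\le\mathcal AG_0=\sum_j\kappa_ju(\theta_j)e^{(\theta_j+\beta)x}\le\lambda\sum_j\kappa_je^{\theta_jx}=\lambda(G+cG').$$

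For $x>0$, the density of $x+Y$ at $y$ is proportional to $e^{xy}$ times that of $Y$. Hence
$$\frac{\mathbb E[G(x+Y);\,x+Y<0]}{\Pr[x+Y\ge0]}\le\frac{\mathbb E[G(Y)]}{\Phi^+(d)}\le\frac{\lambda\kappa}{\Phi^+(d)}\le\kappa e^{O(\mathcal E)}.$$
The last step uses $u_*\le m(d)=e^{-d^2/2}=O((1+d)\Phi^+(d))$. Since $F(0)=e^{-49\mathcal E/2}$, we conclude that
$$\mathbb E[G(x+Y)]\le\kappa e^{O(\mathcal E)}\Pr[x+Y\ge0]\le\kappa e^{O(\mathcal E)}\,\mathbb E[F(x+Y)].$$
So we may take $\Gamma=\kappa e^{O(\mathcal E)}$. ∎

We now combine the two functions into a single potential.

**Lemma 15.** *Suppose that at least $\mu/10$ individuals of the Moran model have genotype at least $7\Delta$. With probability at least $1-e^{-20KT}$, at some time within the next $6T\mu$ steps there are $K$ individuals with genotype at least $cT-\ell\sqrt{2\mathcal L}$.*

*Proof.* Let $\Lambda=\mathcal L^{-6}/\Gamma$ and $\eta=3T/(\mu\Lambda)$. With $y=\mathcal L-S(c)\ge C_0\mathcal E$, we have $\mu/\Gamma\ge e^{y/2}$, and $\mathcal L=O(y^{3/2})$ by Lemma 8. Hence $\eta\le\mathcal L^{-20}$.

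For a level $L$, let $f(L)$ and $h(L)$ be the population averages of $F(g_i-L)$ and $G(g_i-L)$. Define
$$V=\max_{L\le cT}\Big\{\frac Lc-\log h(L)-\Lambda\frac{h(L)}{f(L)}\Big\}.$$
The maximum exists, and $V\le T$. Taking $L=0$ shows that initially $V\ge-\log\Gamma-10\Lambda\Gamma\ge-T$. We stop as soon as $V<-2T$, or $cT$ is a maximiser, or $6T\mu$ steps have passed.

*The maximiser.* Consider a state before stopping, and fix a maximiser $L<cT$. Let $x_i=g_i-L$, and set
$$a=\frac{\Lambda h}f,\qquad\theta_F=\frac{\sum_iF'(x_i)}{\mu f},\qquad\theta_G=\frac{\sum_iG'(x_i)}{\mu h}.$$
From $V\ge-2T$ we get $a\le3T$, and so $\mu f\ge1/\eta$. The right derivative of the objective at $L$ is non-positive, that is, $1/c+(1+a)\theta_G\le a\theta_F$. Therefore
$$(1+a)(1+c\theta_G)\le a(1+c\theta_F)\qquad\text{and}\qquad ac\theta_F\ge1.\tag{6}$$
Since $F'/F=\sqrt{2\log(1/F)}/\ell$, Jensen's inequality gives $\theta_F\le\sqrt{2\log(1/f)}/\ell\le\sqrt{2\mathcal L}/\ell$. As $c/\ell\le32\mathcal E$, it follows that $a\ge\mathcal L^{-2}$.

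*The drift.* Keep $L$ fixed for one step. Let $\zeta_F$ and $\zeta_G$ be the relative changes of $f$ and $h$. Both are at most $\eta$ in absolute value. Put
$$P_F=\frac{\sum_i\mathcal AF(x_i)}{f\sum_ie^{\beta x_i}},\qquad P_G=\frac{\sum_i\mathcal AG(x_i)}{h\sum_ie^{\beta x_i}},\qquad b=\frac{\lambda\mu}{\sum_ie^{\beta x_i}}.$$
Then $\mu\mathbb E[\zeta_F]=P_F-1$ and $\mu\mathbb E|\zeta_F|\le P_F+1$, and likewise for $G$. By Lemma 14,
$$b(1+c\theta_F)\le(1-2\epsilon)P_F,\qquad P_G\le b(1+c\theta_G)+\frac{\Gamma\Lambda}aP_F.$$
Moreover, $(1+a)\Gamma\Lambda/a\le\mathcal L^{-3}\le\epsilon a$. With (6), these give $(1+a)P_G\le(1-\epsilon)aP_F$. In particular $P_G\le P_F$, and
$$\mu\,\mathbb E[a\zeta_F-(1+a)\zeta_G]=1+aP_F-(1+a)P_G\ge1+\mathcal L^{-3}P_F.$$

Since $V$ is a maximum, its increment is at least
$$W=-\log(1+\zeta_G)-a\Big(\frac{1+\zeta_G}{1+\zeta_F}-1\Big).$$
The linear part of $W$ is $a\zeta_F-(1+a)\zeta_G$. Let $\rho=20K$. As $\rho T^2\eta=O(\mathcal L^{-6})$, a second-order expansion gives
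$$\mathbb E[e^{-\rho W}]\le1-\frac\rho\mu\Big(1+\mathcal L^{-3}P_F-O(\rho T^2\eta)(1+P_F)\Big)\le1-\frac\rho{2\mu}.$$

*Conclusion.* Up to the stopping time, $\exp(-\rho(V_n-n/(2\mu)))$ is therefore a supermartingale. With probability at least $1-e^{-\rho T}$, we have $V_n-n/(2\mu)>-2T$ when we stop. This excludes the first and the third stopping condition. So $cT$ is a maximiser, and $\mu f(cT)\ge1/\eta\ge K+1$ as above. The individuals below $cT-\ell\sqrt{2\mathcal L}$ contribute at most $1$ to $\mu f(cT)$ in total, and every other individual contributes at most $1$. ∎

We also need to control the loss when this advance fails. The best genotype can drop a long way in one step, so we will use the average of the best $K$ instead. Let $g_o$ be the genotype of the next accepted offspring. Define $\Xi=(\hat g_n-g_o)_+$ in the Moran model, and $\Xi=(\min\{\hat g_n,\tau_{n+1}\}-g_o)_+$ in the acceptance chain.

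**Lemma 16.** *In both processes, $\mathbb E[e^{2\beta\Xi/K}\mid\mathcal F_n,\tau_{n+1},J_{n+1}]\le e$.*

*Proof.* In the acceptance chain, let $x=\tau_{n+1}-\hat g_n$. If $\Xi>0$, then $r(0)\ge\beta/2$ gives
$$H(\tau_{n+1}-g_o)=H((x)_++\Xi)\le H(x)e^{-\beta\Xi/2}.$$
The normalising constant in Lemma 2 is at least $q(x)\ge\Phi^+(\delta)H(x)$. So the conditional mean of $e^{\beta\Xi/2}$ is at most $1+\mu/\Phi^+(\delta)\le e^{\mathcal L^2}$.

The same calculation applies to the Moran model, with $H(y)=e^{-\beta y}$ and $x$ in place of $(x)_+$. Since $4/K\le\mathcal L^{-2}$, Jensen's inequality finishes the proof. ∎

**Proposition 17.** *Let $A_n$ be the average of the $K$ largest genotypes in the Moran model. From every state, there is a stopping time $\nu\in[\mu,7T\mu]$, depending only on the genotypes, such that*
$$\mathbb E\exp\Big(\beta\Big(\frac{c\nu}{16\mu}-(A_\nu-A_0)\Big)\Big)\le\frac14.$$
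*In particular, $\gamma\ge c/16$.*

*Proof.* Let $\Sigma_n=\sum_{j<n}(A_j-A_{j+1})_+$ be the accumulated loss. The average can only fall if one of the best $K$ individuals is removed, and then by at most $\Xi/K$. By Lemma 16,
$$\mathbb E[e^{2\beta\Sigma_n}]\le e^{2Kn/\mu}.\tag{7}$$

*First phase.* Run $\mu$ steps. The phase succeeds if at its end at least $\mu/10$ individuals have genotype at least
$$z=A_0-\frac{3K+\log(2\mu)}\beta-d.$$
By (7), we have $\Pr[\Sigma_\mu>3K/\beta]\le e^{-4K}$. While $\Sigma_n\le3K/\beta$, the next offspring has genotype at least $z$ with probability at least $1/4$. Indeed, its parent is within $\log(2\mu)/\beta$ of the best with probability at least $1/2$, and $Y\ge-d$ with probability $1/2$.

This remains true conditionally on $J_1,\dots,J_\mu$. These indices take at least $\mu/2$ distinct values with probability $1-e^{-\Omega(\mu)}$. Apply Azuma's inequality to the last offspring placed at each of these indices. It shows that the phase fails with probability at most $e^{-4K}+e^{-\Omega(\mu)}\le2e^{-4K}$. In that case, set $\nu=\mu$.

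*Second phase.* After a success, apply Lemma 15 with the origin moved to $z-7\Delta$. Stop when its conclusion holds, or after $6T\mu$ further steps.

Both $\beta$ and $c$ are at least $\mathcal L^{-3/2}$. So if both phases succeed, then
$$A_\nu-A_0\ge cT-O(\mathcal L^{7/2})\ge\tfrac{15}{16}cT.$$
This case contributes at most $e^{-\beta cT/2}\le e^{-\mathcal L^3/2}$ to the expectation. By Cauchy–Schwarz, (7) and $\beta c\le32$, failures of the first and second phase contribute at most
$$e^{2+K}\sqrt2\,e^{-2K}\qquad\text{and}\qquad e^{14T+7KT}e^{-10KT},$$
respectively. The three contributions sum to less than $1/4$.

Finally, repeat the construction to obtain stopping times $\nu_1<\nu_2<\cdots$. By Jensen's inequality, $\mathbb E[\hat g_{\nu_j}]\ge\mathbb E[A_{\nu_j}]\ge A_0+c\,\mathbb E[\nu_j]/(16\mu)$. By Lemma 6 and optional stopping, $\mathbb E[\hat g_{\nu_j}]-\gamma\,\mathbb E[\nu_j]/\mu$ is bounded. Hence $\gamma\ge c/16$. ∎

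We now transfer this estimate to the ES.

**Theorem 18.** *There is an absolute constant $C_1$ with the following property. Let $\delta\ge1$, and let the noise have an exponential tail of rate $\beta\le\delta$.*

1. *If $\log\mu\ge S_0+C_1\mathcal E$, then $\gamma>0$. So the limit in Theorem 13 is positive whenever that theorem applies.*
2. *If $\log\mu\ge S_1+C_1\mathcal E$, then $\mathcal R_\mu>0$.*

*Proof.* By Lemma 8, assumption (5) holds with $c=\beta/\delta^2$ in part 1 and with $c=32/\beta$ in part 2. So part 1 follows from Proposition 17.

For part 2, recall that the threshold increments in the Moran model are independent of the genotypes. Each has exponential moment $(1-1/\mu)^{-1}\le e^{2/\mu}$ at $\beta$. So Proposition 17 gives
$$\mathbb E\big[e^{\beta((\tau_\nu-A_\nu)-(\tau_0-A_0))}\big]\le1/4.\tag{8}$$

In the acceptance chain, let $\bar X_n$ be the average of $(\tau_n-g_i)_+$ over the $K$ largest genotypes, so that $\bar X_0=0$. Let $g_{(K)}$ be the $K$th largest genotype, and let $\sigma_n=(\tau_{n+1}-\max\{\tau_n,g_{(K)}\})_+$. Above $g_{(K)}$, the phenotypes of the other $\mu-K$ individuals have hazard rate at least $\beta/2$. So $\sigma_n$ is dominated by an exponential variable of rate $(\mu-K)\beta/2$, and $\mathbb E[e^{2\beta\sigma_n}\mid\mathcal F_n]\le2$.

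We always have $\bar X_{n+1}-\bar X_n\le\sigma_n+\Xi/K$. By Lemma 16,
$$\mathbb E\big[e^{2\beta(\bar X_{n+1}-\bar X_n)_+}\mid\mathcal F_n\big]\le2e.\tag{9}$$

We split the run into blocks whose length depends on the state. Choose $x_1$ large and then $x_2$ much larger, both depending on all parameters.

*Case 1: $X_n\ge x_1$.* The block is given by the stopping rule of Proposition 17. In the Moran model, the gap falls by at most $|Y|$ per step. So by Lemma 7, we can couple the two processes such that they agree, with positive gap, for $7T\mu$ steps. The coupling succeeds with probability tending to $1$ as $x_1\to\infty$, uniformly in the state.

On this event $\bar X=\tau-A$, and (8) applies. The contribution of its complement tends to $0$ by Cauchy–Schwarz and (9). So the block multiplies $e^{\beta\bar X}$ by a factor with mean at most $1/2$.

*Case 2: $X_n<x_1$ and $\bar X_n\ge x_2$.* The block is one step. Since $r$ is non-decreasing, given $\tau_{n+1}$, one of the best $K$ individuals is removed with probability at most $K/\mu$. Otherwise, we may use the offspring in place of the $K$th best individual, for which $\tau_n-g_{(K)}\ge x_2$. This gives
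$$\bar X_{n+1}-\bar X_n\le\sigma_n+\frac{\Xi+x_1-x_2}K.$$
So the mean factor is at most $2e\,(K/\mu+e^{-\beta(x_2-x_1)/K})\le1/2$.

*Case 3: all other states.* The block is one step. By (9), the mean of $e^{\beta\bar X_{n+1}}$ is at most $C$.

It follows that $\mathbb E[e^{\beta\bar X}]$ is bounded uniformly over the starts of all blocks. Next, $1/q(x)\le Ce^{\beta(x)_+}$ and $(\tau_{n+1}-\hat g_n)_+\le\bar X_n+\sigma_n$. So Lemma 2 gives
$$\mathbb E[t_{n+1}-t_n\mid\mathcal F_n]\le Ce^{\beta\bar X_n}.$$
Each block contains between $1$ and $7T\mu$ acceptances, so by (9) its expected duration is at most $C$. Hence $\mathbb E[t_n]\le Cn$, and Lemma 3 completes the proof. ∎

## 5 Heavy-Tailed Noise

Both thresholds diverge as $\beta\to0$. We now show that for heavy tails no population is large enough.

**Theorem 19.** *Let $\delta>0$, and let the noise have a heavy tail. For every $\mu$, almost surely $g^*(t)/\log t\to-\delta$. In particular, $\mathcal R_\mu=0$.*

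*Proof.* All asymptotic statements hold almost surely as $n\to\infty$.

*The clock.* Let $Q=-\log H$. By Lemma 2, the variables
$$E_n=\sum_i\big(Q(\tau_{n+1}-g_i)-Q(\tau_n-g_i)\big)$$
are independent standard exponentials. If $r\le\epsilon$ on $[X_n,\infty)$, then $\tau_{n+1}-\tau_n\ge E_n/(\epsilon\mu)$. For small $\epsilon$, Lemma 5 applies with $\xi_{n+1}=E_n/(\epsilon\mu)-|Z_{n+1}|$. Thus $X_n\to\infty$. As $\epsilon$ is arbitrary, also $\tau_n/n\to\infty$.

By (1), all genotypes are $O(n)=o(\tau_n)$. Hence $r(x-g_i)/r(x)\to1$ uniformly in $x\ge\tau_n$. So $Q(\tau_{n+1})-Q(\tau_n)=(1+o(1))E_n/\mu$, and $Q(\tau_n)\sim n/\mu$. Since $r\to0$, the logarithm of the mean waiting time is $Q(\tau_{n+1})+o(n)$. As in Proposition 9, we obtain $\log t_n\sim n/\mu$.

*The spread.* Let $W_n$ be the difference between the largest and the smallest genotype. Call a state *regular* if $1+\max_i|g_i|\le\epsilon\tau_n$, for a small fixed $\epsilon$. Eventually all states are regular.

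From a regular state, the $\mu$-step event in the proof of Lemma 6 has probability bounded below. Indeed, during this event each individual is removed with probability at least $1/(2\mu)$, a best one is the parent with probability at least $1/\mu$, and (1) applies. After the event, the spread is at most $1$.

Group the acceptances into blocks of $\mu$. End a *cycle* after every block that starts in a non-regular state or ends with spread at most $1$. The cycle lengths have uniformly geometric conditional tails, and all but finitely many cycles start with spread at most $1$.

Each acceptance increases the spread by at most $|Z_n|$. So the sum of $W_n^2$ over such a cycle is at most its length times $(1+\sum|Z_n|)^2$. This bound has bounded conditional second moment. The strong law for martingales gives
$$\sum_{j\le n}W_j^2=O(n).\tag{10}$$

*The drift.* The average genotype has increments $(g_I-g_J+Z_{n+1})/\mu$. Fix $R\ge1$. Along the steps with $W_n\le R$, the laws of $I$ and $J$ tend to the uniform law, and the mean of $Z_{n+1}$ tends to $-\delta$. This follows from Lemma 2 and dominated convergence, since $H(x-z)/H(x)\to1$.

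By (10), the steps with $W_n>R$ contribute an error $O(n/R)$ to the total drift. Letting $R\to\infty$ shows that the total drift is $-\delta n/\mu+o(n)$. Again by (10), the martingale part has predictable quadratic variation $O(n)$, so it is $o(n)$. Finally, $W_n=O(\sqrt n)$. Hence all genotypes are $-\delta n/\mu+o(n)$, and the claim follows from $\log t_n\sim n/\mu$. ∎

## 6 Conclusion

We have shown that the tail of the noise decides whether the $(\mu+1)$-ES makes linear progress in the homogeneous progress model. Under Gaussian noise every population does, and under heavy-tailed noise none does. Under exponential tails there is a minimum viable population, whose logarithm is $S_1+O(\mathcal E)$. Below a second threshold $S_0$, the recorded fitness keeps improving while the true fitness tends to $-\infty$.

Several questions remain open. We have not resolved the windows of width $O(\mathcal E)$ around the two thresholds, and we have not shown that the phases are monotone in $\mu$ inside them. The window at $S_1$ may contain a further phase with polynomial but sublinear growth. Our thresholds also leave out the ranges $\beta>\delta$ and $\delta<1$. Finally, it would be useful to know how often individuals must be re-evaluated in order to remove the need for a large population.
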